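# Is another stage worth the wait? Nearly tight stage complexity for classifiers with conditionally independent sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that can consult many models or sensors, each at a price, must decide what to buy and when. The best policy for the cost-aware loss $\ell_{01c}$ may buy one source at a time, whereas practical architectures have few stages. We determine how many stages are needed when each stage may buy any set of sources. We assume that the sources have finitely many outcomes and are conditionally independent given a hidden state with $K$ values, such as the label. For every fixed $\epsilon\in(0,1)$, the worst-case number of stages needed to come within $\epsilon$ of the Bayes risk is $K^{1+o(1)}$. The upper bound holds for any number of sources. The lower bound holds in naive Bayes models with equal prices and polynomially many sources, even if the classifier may overspend by any fixed factor. Noiseless sources need only $O(\log K)$ stages, so noise increases the stage complexity exponentially. We also show that, when the number and prices of the sources are unrestricted, overspending by a factor $\Theta(\log K)$ is necessary and sufficient to make logarithmically many stages enough. The results concern the existence of policies, not efficient training.

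## 1 Introduction

A prediction system can now draw on many pretrained models, tools and sensors, and each consultation has a price. Regol et al. [2025] formalize the smallest version of this problem, in which a classifier either answers from $x$ or pays to see one more feature $z$. They derive the optimal rule, give a consistent surrogate loss, and identify the restriction to two models as a limitation. Liu et al. [2026] extend the surrogate to routing and cascades.

A consistent surrogate finds the best classifier with a given architecture. It does not tell us whether the architecture has enough stages. Stages run one after another, so each adds latency and another decision to learn. We therefore ask how many are needed to match the best fully sequential policy.

There is a natural guess. Suppose that the sources are independent given a label with $K$ values. There are only $\log K$ nats to learn, and it seems unnecessary to revise a plan before a noticeable part of a nat has arrived. This suggests that logarithmically many stages suffice. The guess is correct for noiseless sources. We show that it fails by an exponential margin for noisy ones.

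We make three contributions, all for finite-valued, conditionally independent sources.

1. We construct naive Bayes models with polynomially many sources whose Bayes risk is close to $0$, while every classifier with $K^{1-\delta}$ stages has risk close to $1$. Here $\delta>0$ is any constant. No choice of training loss or model capacity can close this gap.
2. We show that $K(\log(2K)/\epsilon)^{O(1)}$ stages suffice to match any policy, with no increase in expected cost and at most $\epsilon$ more error. The bound does not depend on the number of sources, their prices or their noise levels.
3. We locate the overspending factor at which few stages become enough. For fixed $\epsilon$, a factor $O(\log K)$ allows $O(\log K)$ stages. A sufficiently small multiple of $\log K$ still requires polynomially many stages, in models with exponentially many sources.

## 2 Related Work

Regol et al. [2025] and Liu et al. [2026] prove consistency for prescribed architectures. Bouchard [2026] studies the depth of threshold cascades. Naghshvar and Javidi [2013] and Li et al. [2026] analyze adaptive testing with repeatable sources in the small-error limit. Our model, in which each noisy source can be read once, is the one used by Chen et al. [2017] and Jia et al. [2024] to study sequential approximation algorithms.

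The closest results concern rounds of adaptivity in stochastic covering [Agarwal et al., 2019, Esfandiari et al., 2021, Ghuge et al., 2021]. They obtain logarithmic approximation factors with logarithmically or polylogarithmically many rounds. Their lower bounds for $T$ rounds scale roughly as the $T$-th root of a size parameter, and so do not extend beyond logarithmically many rounds. Fu et al. [2018] show that few blocks of actions suffice for certain dynamic programs with a bounded number of states. To our knowledge, no polynomial lower bound on the number of stages was known for our problem, and no near-linear upper bound independent of the number of sources.

Our proofs borrow several ideas. The lower bounds use pointer chasing [Nisan and Wigderson, 1993] and the multiscale view of depth reduction in graphs [Valiant, 1977, Schnitger, 1983]. The near-linear upper bound uses the randomization criterion of Le Cam [1964]. Its smoothing step is inspired by Krylov [2000], and its auxiliary experiment by the comparison of products of experiments in Mu et al. [2021]. Acting on a draft resembles speculative decoding [Leviathan et al., 2023]. Charging posterior samples to entropy follows Russo and Van Roy [2016].

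## 3 The multi-stage classification problem

We condition on the free input $X=x$ throughout and omit it from the notation. Logarithms are natural unless marked otherwise.

A **$K$-state model**, with $K\ge2$, consists of finite-valued random variables $\Theta,Y,Z_1,\dots,Z_L$ and prices $c_1,\dots,c_L>0$. The hidden state $\Theta$ takes at most $K$ values. The label $Y$ and the sources $Z_1,\dots,Z_L$ are independent given $\Theta$. A *naive Bayes model* is the case $\Theta=Y$.

A policy knows the model and may randomize. In each **stage** it selects a set of sources, pays for them, and observes their outcomes together. It eventually outputs $\hat Y$. A $T$-stage policy uses at most $T$ stages on every run. If $A$ is the set of all sources it buys, we write

$$
\operatorname{err}(\pi)=P(\hat Y\ne Y),\qquad
\operatorname{cost}(\pi)=\mathbb E\sum_{l\in A}c_l,\qquad
R_{01c}(\pi)=\operatorname{err}(\pi)+\operatorname{cost}(\pi). \tag{1}
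$$

Let $R_T^*$ be the least risk of a $T$-stage policy. The Bayes risk is $R^*=R_L^*$. We count only acquisition stages, so the two-stage classifier of Regol et al. [2025] is the case $L=T=1$.

### 3.1 The solution

**Theorem 3.1.** *Fix $\epsilon,\delta\in(0,1)$ and $\kappa\ge1$. For all sufficiently large $K$, there is a naive Bayes model with at most $K$ equally likely classes, equal prices, and polynomially many sources and outcomes, with the following properties. Some policy $\pi^*$ has zero error. Every policy $\pi$ with at most $K^{1-\delta}$ stages satisfies*

$$
\operatorname{cost}(\pi)\le\kappa\operatorname{cost}(\pi^*)\quad\Longrightarrow\quad\operatorname{err}(\pi)\ge1-\epsilon. \tag{2}
$$

*The degree of the polynomial depends on $\epsilon,\delta,\kappa$.*

See Appendix A.1 for the proof. Each class hides a short chain of keys along an ordered set of sites. One sequential sweep follows all possible chains at once. Noise makes false chains resemble the true one, so a successful policy must follow a substantial fraction of them. We arrange the chains so that no short, affordable schedule can do this.

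**Theorem 3.2.** *For every $K$-state model, every policy $\pi$ and every $\epsilon\in(0,1/2]$, there is a policy $\pi'$ with at most $K(\log(2K)/\epsilon)^{O(1)}$ stages such that*

$$
\operatorname{cost}(\pi')\le\operatorname{cost}(\pi),\qquad \operatorname{err}(\pi')\le\operatorname{err}(\pi)+\epsilon. \tag{3}
$$

*The implied constant is absolute.*

Section 4 describes the construction, and Appendix A.4 contains the proof.

**Corollary 3.3.** *Let $T^*(K,\epsilon)$ be the least $T$ such that $R_T^*\le R^*+\epsilon$ in every $K$-state model. For each fixed $\epsilon\in(0,1)$, we have $T^*(K,\epsilon)=K^{1+o(1)}$.*

*Proof.* Theorem 3.2 gives the upper bound. For the lower bound, apply Theorem 3.1 with error parameter $\alpha=(1-\epsilon)/3$ and $\kappa=1/\alpha$. Rescale the prices so that $\operatorname{cost}(\pi^*)=\alpha$, which gives $R^*\le\alpha$. A policy with at most $K^{1-\delta}$ stages has cost above $1$ or error at least $1-\alpha$. Its excess risk is at least $1-2\alpha>\epsilon$. This holds for every $\delta>0$ and all large $K$. ∎

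## 4 The proposed batching construction

Suppose that a sequential procedure can predict its own requests until a *surprise* occurs. We can then buy the predicted sources together, and the number of stages is controlled by the number of surprises.

Large changes in the posterior are few enough to be treated as surprises. The difficulty lies in weak sources. A policy may read arbitrarily many of them, and each nearly uninformative bit may change its next request. We show that their information can be repackaged into rare outcomes.

An *experiment* is a family of distributions indexed by $\theta\in[K]$. Call a finite experiment **$\eta$-weak** if it has the form

$$
P_\theta(z)=q(z)\bigl(1+u_\theta(z)\bigr),\qquad \|u(z)\|_2\le\eta\ \text{ for all }z, \tag{4}
$$

for a distribution $q$. Then $\mathbb E_q u=0$. Its *information matrix* is $C=\mathbb E_q[uu^\top]$. The **buffer** $\mathcal B$ is the experiment consisting of two independent $N(\gamma\mathbf e_\theta,I_K)$ vectors.

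**Lemma 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\gamma\le1/10$ and $\eta=c_0\gamma^2/\sqrt{\log(K/\gamma)}$. Let $\mathcal E$ and $\mathcal E'$ be $\eta$-weak, with information matrices $C$ and $(1-\gamma)C$. Then a Markov kernel that does not depend on $\theta$ maps $\mathcal E\otimes\mathcal B$ to $\mathcal E'\otimes\mathcal B$, with total variation error under $\theta$ at most*

$$
\gamma\bigl(C_{\theta\theta}+\operatorname{tr}(C)/K\bigr). \tag{5}
$$

The proof is in Appendix A.3. The kernel returns the buffer, so it can be reused. The buffer is also close to pure noise, so the policy can generate its initial value.

We apply the lemma twice. We first convert a weak outcome into an experiment that usually returns a blank. We then convert that experiment back and give the result to $\pi$. As long as blanks occur, the requests of $\pi$ can be computed in advance.

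### 4.1 Noiseless version

**Proposition 4.2.** *If every source is a function of $\Theta$, then (3) can be achieved with $O(\epsilon^{-2}\log K)$ stages.*

This is a standard majority-path argument, of the kind used for decision trees by Gupta et al. [2017]. We include it in Appendix A.2 to show that noise is essential to Theorem 3.1.

## 5 Paying more for fewer stages

Theorem 3.1 rules out any constant overspending factor. We now let the factor grow with $K$.

**Theorem 5.1.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds. Let $\kappa\ge1$ and $1\le T\le 2^{-C_\epsilon\kappa}\sqrt K/\log K$. There is a naive Bayes model with $K$ equally likely classes and a zero-error policy $\pi^*$, in which every $T$-stage policy satisfies (2). The model may have unequal prices and exponentially many sources.*

**Theorem 5.2.** *For every $K$-state model, every policy $\pi$ and every integer $T\ge1$, there is a $T$-stage policy $\pi'$ with*

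$$
\operatorname{cost}(\pi')\le T\operatorname{cost}(\pi),\qquad
\operatorname{err}(\pi')\le\operatorname{err}(\pi)+5\left(\frac{\log K}{T}\right)^{1/6}. \tag{6}
$$

The proofs are in Appendices A.5 and A.6. Fix the error tolerance. With a sufficiently small multiple of $\log K$ as the overspending factor, $\Omega(K^{1/4}/\log K)$ stages can be necessary. With a sufficiently large multiple, $O(\log K)$ stages always suffice. A logarithmic loss in cost is therefore unavoidable for few-stage policies, even with unlimited computation.

## 6 Conclusion and Limitations

For conditionally independent sources, the worst-case number of stages needed to approach the Bayes risk is nearly linear in the number of hidden states. It becomes logarithmic if the noise is removed or the budget is increased by a logarithmic factor.

**Limitations** The lower bounds use constructed instances and do not predict behavior on typical data. Theorem 3.2 has a large polynomial dependence on $1/\epsilon$ and $\log K$, and we give no efficient algorithm for its kernels. For growing $\kappa=o(\log K)$, our bounds leave a gap between $K^{1/2-o(1)}$ and $K^{1+o(1)}$ stages. We do not know whether Theorem 5.1 holds with polynomially many sources.

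## 7 Social Impact

This work is theoretical. Its guarantees are averages, and they do not ensure that error, cost or delay is spread evenly across users.

## A Appendix

To *truncate a policy at $B$* means to stop it, with an arbitrary answer, just before a stage that would bring its spending above $B$. By Markov's inequality, this affects a run with probability at most $\operatorname{cost}(\pi)/B$. After truncation, we may fix the policy's random seed and average the resulting bounds.

### A.1 Proof of the near-linear lower bound

We may assume $\epsilon,\delta<1/2$. We prove Theorem 3.1 with $11\epsilon$ and $2\delta$ in place of $\epsilon$ and $\delta$.

#### A.1.1 Short schedules miss most chains

A *schedule* is a multiset of pairs $(v,t)\in[n]\times[T]$, where $v$ is a site and $t$ is a stage. A *chain* is a sequence of pairs that increases strictly in both coordinates. Given an integer $k$, a schedule **serves** an $s$-element set $S\subseteq[n]$ if it contains a chain through all sites of $S$, or has more than $ks$ pairs at sites of $S$.

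**Lemma A.1.** *For all $\epsilon,\delta\in(0,1/2)$ and $k\ge1$, there are integers $b,s\ge2$ with the following property. For every sufficiently large power $n$ of $b$, there is a random $s$-element set $S\subseteq[n]$ that contains each site with probability $s/n$. Every schedule with $T\le n^{1-\delta}$ and at most $\epsilon kn$ pairs serves $S$ with probability at most $5\epsilon$.*

*Proof.* Set

$$
r=\left\lceil\tfrac4\delta\log\tfrac k\epsilon\right\rceil,\qquad
g=\left\lceil(7rk/\epsilon)^2\right\rceil,\qquad
b=g^{\lceil4/\delta\rceil},\qquad s=b^r.
$$

Write $n=b^h$ with $h\ge r$. Identify the sites, in order, with the leaves of a complete $b$-ary tree. Choose a uniform $r$-element set $F\subseteq[h]$ and keep the root. A kept node at depth $i-1$ keeps all its children if $i\in F$. Otherwise it keeps one uniform child, independently of the other nodes. Let $S$ be the set of kept leaves. Given $F$, each leaf is kept with probability $s/n$.

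At most $\epsilon n$ sites carry more than $k$ pairs. Delete their pairs and merge duplicates among the rest. We show that the longest remaining chain on $S$ has expected length at most $3\epsilon s$.

**Most pairs have many light depths.** Let $N(I,t)$ count the pairs of stage $t$ below the node $I$. Call depth $i$ *light* for $(v,t)$ if the depth-$i$ ancestor $I'$ of $v$ and its parent $I$ satisfy

$$
N(I',t)\le N(I,t)/g^2.
$$

For fixed $I$ and $t$, at most $g^2$ children violate this inequality. A leaf can be specified by its set of light depths and its successive child choices. Each stage therefore has at most $2^hb^{\delta h/4}g^{2h}$ pairs with fewer than $\delta h/4$ light depths. Since $g\le b^{\delta/4}$, their number over all stages is at most

$$
b^{(1-\delta)h}\,2^hb^{3\delta h/4}\le n(2/g)^h\le\epsilon n.
$$

For any other pair, $F$ misses all its light depths with probability at most $e^{-\delta r/4}\le\epsilon/k$. The expected number of pairs on $S$ with no light depth in $F$ is thus at most $2\epsilon s$.

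**Light pairs form short chains.** Condition on $F$, on a depth $i\in F$, and on a node $I$ at depth $i-1$ being kept. Let $|I|$ be its number of leaves and $\sigma\ge b$ its number of kept leaves, which is determined by $F$. Consider the pairs below $I$ for which depth $i$ is light. Put $G=b/g$.

Since $\sum_tN(I,t)\le k|I|$, at most $G$ stages have $N(I,t)>k|I|/G$. These contribute at most $G\le\sigma/g$ pairs to a chain.

Divide the other stages greedily into at most $G+1$ consecutive groups, each with total $N(I,t)$ at most $2k|I|/G$. Divide the children of $I$ into $G$ consecutive groups of size $g$. The two divisions form a grid, and a chain meets at most $2G$ of its cells.

Let $X_a$ count the kept light pairs in cell $a$. Lightness gives $\mathbb EX_a\le2k\sigma/(gG)$. The subtrees of different children are sampled independently, and each contributes at most $k\sigma/b$ pairs in total. Hence

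$$
\sum_a\operatorname{Var}X_a\le b(k\sigma/b)^2.
$$

By Cauchy–Schwarz, the sum of $X_a-\mathbb EX_a$ over any $2G$ cells is at most $\bigl(2G\sum_a(X_a-\mathbb EX_a)^2\bigr)^{1/2}$. The expected length of the longest chain of kept light pairs is therefore at most

$$
\frac\sigma g+\frac{4k\sigma}{g}+k\sigma\sqrt{\frac2g}\le\frac{7k\sigma}{\sqrt g}.
$$

Summing over kept nodes and over $i\in F$ gives $7rks/\sqrt g\le\epsilon s$. This proves the bound $3\epsilon s$.

**Final step.** The deleted sites add at most $\epsilon s$ to the expected chain length. So a chain visits all of $S$ with probability at most $4\epsilon$. The original schedule has at most $\epsilon ks$ pairs on $S$ in expectation, and has more than $ks$ with probability at most $\epsilon$. ∎

#### A.1.2 The model

Apply the lemma with $k=\lceil\kappa/\epsilon^2\rceil$. Put $m=ks$, $D=\lceil sm/\epsilon\rceil$ and $\Gamma=\lceil C_1n\log n\rceil$, where $C_1$ is sufficiently large in terms of $\epsilon,\delta,\kappa$.

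There are at most $(n^2+1)^{kn}$ schedules of the kind covered by the lemma. Sample $\Gamma$ independent copies of $S$. By the Hoeffding and Chernoff bounds, we can fix this list so that:

- each such schedule serves at most $6\epsilon\Gamma$ entries;
- each site belongs to at most $2\Gamma s/n=O(\log n)$ entries.

We treat repeated entries as distinct.

There is one source at site $v$ for each assignment of a *key* in $[D]$ to every entry containing $v$. It has price $1$ and returns one symbol in $[D]$ for each of those entries.

A class consists of an entry $S=\{v_1<\dots<v_s\}$ and secrets $x_1,\dots,x_{s-1}\in[D]$. All classes are equally likely. Given the class, a source at $v_i$ is *open* if $i=1$ or its key for $S$ equals $x_{i-1}$. The outcomes are as follows.

- An open source at $v_i$, with $i<s$, returns $x_i$ as its symbol for $S$.
- An open source at $v_s$ returns the name of the class in place of its symbols.
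- All other symbols are independent and uniform.

This is a naive Bayes model with $\Gamma D^{s-1}=O(n\log n)$ classes and $n^{O(1)}$ sources and outcomes. Choose the largest admissible $n$ giving at most $K$ classes. Then $n=\Omega(K/\log K)$, so $n^{1-\delta}\ge K^{1-2\delta}$ for large $K$.

The policy $\pi^*$ visits the sites in order. For each entry, it uses the last symbol seen for that entry as its next key. It opens a source at every site of the true entry. Thus it has zero error and cost at most $n$.

#### A.1.3 Few stages cannot find the class

Consider a policy with at most $n^{1-\delta}$ stages and expected cost at most $\kappa n$. Truncate it at $\epsilon kn$, which affects probability at most $\epsilon$, and fix its seed. Every run now produces a schedule covered by Lemma A.1.

In the *masked model*, open sources at $v_s$ return uniform symbols. The real and masked runs can be coupled to agree until such a source is bought. We bound three events in the masked model.

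**The true entry is rarely served.** Let $P_0$ be the law of the run when all symbols are uniform. Let $P_S$ be the masked law given $S$, averaged over the secrets. Define $P'_S$ likewise, except that only the first $m$ sources bought at sites of $S$ can depend on the secrets. We use a fixed order within each stage.

The likelihood ratio $\Lambda_S=dP'_S/dP_0$ is at most $D^m$. The laws $P_S$ and $P'_S$ agree on runs that do not serve $S$. Hence

$$
P_S(S\text{ is served})=\mathbb E_0[\Lambda_S;\ S\text{ is served}]. \tag{7}
$$

Reveal the symbols one at a time. Under $P_0$, the running value of $\Lambda_S$ is a martingale that starts at $1$ and can change only at the first $m$ symbols for $S$. For a fixed collection $E$ of entries, $\sum_{S\in E}(\Lambda_S-1)$ can therefore change at no more than $m\Gamma$ predictable steps, by at most $D^m$ each. Azuma's inequality gives

$$
P_0\Bigl(\sum_{S\in E}\Lambda_S>|E|+\epsilon\Gamma\Bigr)\le\exp\Bigl(-\frac{\epsilon^2\Gamma}{2mD^{2m}}\Bigr).
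$$

Apply this to the collection served by each possible schedule. For large $C_1$, the union of the exceptional events has probability at most $\epsilon D^{-m}$. Outside it, the served entries have total $\Lambda_S$ at most $7\epsilon\Gamma$. Averaging (7) shows that the true entry is served with probability at most $8\epsilon$.

**Keys are rarely guessed.** Suppose that $S$ is not served but an open source at $v_s$ is bought. Let $t_i$ be the first stage with an open source at $v_i$, or $\infty$ if there is none. These times cannot increase strictly. So for some $i<s$, the time $t_{i+1}$ is finite and at most $t_i$.

Fix $i$, the entry $S$, all secrets except $x_i$, and all noise. Consider the run in which sources at $v_i$ and $v_{i+1}$ return only noise. This run does not depend on $x_i$. It agrees with the masked run through the selection of sources in stage $\min(t_i,t_{i+1})$. On the event in question, $x_i$ must therefore equal one of the first $m$ keys for $S$ that this run submits at $v_{i+1}$. This has probability at most $m/D$. Summing over $i$ gives at most $\epsilon$.

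**An unserved entry is rarely named.** The probability that the answer is correct and the true entry is not served is at most

$$
\frac1\Gamma\sum_S\mathbb E_0[\Lambda_S;\ \text{the answer has entry }S]\le\frac{D^m}{\Gamma}\le\epsilon.
$$

A correct answer in the real model requires one of these three events or a truncated run. The success probability is at most $11\epsilon$. ∎

### A.2 Batching, and the noiseless case

**Lemma A.2.** *Suppose that a sequential procedure spends at most $B$ on every run. Suppose also that, without reading another outcome, it can always list the requests it will make until a surprise occurs. If it stops no later than its $D$-th surprise, then for any $\delta>0$ it can be run in at most $D+D/\delta+1$ stages, at additional cost at most $\delta B$.*

*Proof.* In each stage, buy the next requested source and the longest following part of the list whose total price is at most $\delta B/D$. Pass the outcomes to the procedure in order until a surprise occurs. Store unused outcomes unread, in case they are requested later.

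Only stages with a surprise waste money, and each wastes at most $\delta B/D$. For any other nonfinal stage, the sources after its first, together with the first source of the next stage, cost more than $\delta B/D$. These are disjoint parts of the procedure's run, so there are at most $D/\delta$ such stages. ∎

We use the following reduction twice. Truncate $\pi$ at $B=\operatorname{cost}(\pi)/\epsilon$, regard it as reading one source at a time, and set $\delta=\epsilon^2$. Suppose that a procedure as in Lemma A.2 produces a transcript of this policy, buying only the sources in that transcript. Suppose that the joint law of $\Theta$ and the transcript is correct to within $O(\delta)$ in total variation.

The batched procedure then has error at most $\operatorname{err}(\pi)+O(\epsilon)$ and cost at most $(1+C\epsilon)\operatorname{cost}(\pi)$, for an absolute $C$. Run it with probability $1/(1+C\epsilon)$ and otherwise guess. Rescaling $\epsilon$ gives (3).

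*Proof of Proposition 4.2.* Predict the outcome shared by the largest number of states that are still consistent with the observations. Any other outcome is a surprise and at least halves their number. The reduction applies with $D=\lfloor\log_2K\rfloor+1$. ∎

### A.3 Proof of Lemma 4.1

We use the following form of the randomization criterion [Le Cam, 1964; Torgersen, 1991, Chapter 6].

*Let $(P_\theta)$ and $(Q_\theta)$ be experiments on standard Borel spaces with a common finite parameter set, and let $\epsilon_\theta\ge0$. Suppose that, for every prior $w$ and every loss in $[0,1]$ with finitely many actions, the Bayes risk of $(P_\theta)$ exceeds that of $(Q_\theta)$ by at most $\sum_\theta w_\theta\epsilon_\theta$. Then some Markov kernel $\mathsf K$ satisfies $\operatorname{TV}(\mathsf KP_\theta,Q_\theta)\le\epsilon_\theta$ for all $\theta$.*

Fix such a loss $\ell$ and prior $w$. By continuity we may assume $w>0$. Products and functions of vectors below are coordinatewise. Define

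$$
F(v)=\min_{\alpha}\sum_\theta v_\theta\ell(\theta,\alpha),\qquad
f_0(v)=\mathbb EF(v\Xi),\qquad f(v)=\mathbb Ef_0(v\Xi),
$$

where $\Xi_\theta=\exp(\gamma\xi_\theta-\gamma^2/2)$ and $\xi\sim N(0,I_K)$. Both $f_0$ and $f$ are smooth and concave on the positive orthant. For the experiment (4), the Bayes risk of $\mathcal E\otimes\mathcal B$ is $\mathbb E_qf(w(1+u))$.

Define the nonnegative quadratic form $H_v(d)=-\nabla^2f(v)[vd,vd]$, and define $H^0_v$ in the same way from $f_0$. Then $H_v(d)=\mathbb EH^0_{v\Xi}(d)$.

**Bounding the curvature.** We have $\partial_\theta f_0(v)=\mathbb E[\Xi_\theta(\partial_\theta F)(v\Xi)]$. The factor $\Xi_\theta$ only shifts the Gaussian mean. As a function of $\log v$, this derivative is thus a $[0,1]$-valued function convolved with a Gaussian of covariance $\gamma^2I$. Its partial derivatives have magnitude at most $1/\gamma$.

It follows that $H^0_v(\mathbf e_\theta)\le v_\theta/\gamma$. Averaging gives the same bound for $H_v$. Positive semidefiniteness then yields

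$$
H^0_v(d),\ H_v(d)\ \le\ \frac1\gamma\Bigl(\sum_\theta|d_\theta|\sqrt{v_\theta}\Bigr)^2. \tag{8}
$$

**The curvature changes slowly.** Put $a=\gamma/6$. Let $\|d\|_2=1$, $0\le t\le\eta$ and $v=w(1+td)$. The vector $y=\log(1+td)$ has norm at most $2\eta$. A Gaussian change of measure gives

$$
H_v(d)=\mathbb E[\rho H^0_{w\Xi}(d)],\qquad
\rho=\exp\Bigl(\frac{\langle y,\xi\rangle}{\gamma}-\frac{\|y\|_2^2}{2\gamma^2}\Bigr).
$$

For small $c_0$, the Gaussian tail bound gives

$$
P(|\rho-1|>a)\le2(\gamma/K)^{1/(4608c_0^2)}.
$$

By (8), $H^0_{w\Xi}(d)\le\gamma^{-1}\sum_\theta w_\theta\Xi_\theta$. The variable $(1+\rho)\sum_\theta w_\theta\Xi_\theta$ has second moment bounded by an absolute constant. Applying Cauchy–Schwarz on the tail event gives, for small $c_0$,

$$
|H_v(d)-H_w(d)|\le aH_w(d)+a/K. \tag{9}
$$

Let $\phi(t)=f(w(1+td))$. Then $-\phi''(t)=H_v(d-d')$, where $d'=td^2/(1+td)$. Since $|d'_\theta|\le2\eta d_\theta^2$ and $v\le2w$, (8) gives

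$$
H_v(d')\le\frac{8\eta^2}{\gamma}\sum_\theta w_\theta d_\theta^2.
$$

Every nonnegative quadratic form satisfies $|H(d-d')-H(d)|\le aH(d)+(1+1/a)H(d')$. Combining this with (9), again for small $c_0$, gives

$$
|\phi''(t)+H_w(d)|\le3aH_w(d)+a\sum_\theta w_\theta d_\theta^2+2a/K. \tag{10}
$$

**Comparing the risks.** Write

$$
\Delta=f(w)-\mathbb E_qf(w(1+u)),\qquad
\bar H=\mathbb E_qH_w(u),\qquad
V=\sum_\theta w_\theta C_{\theta\theta}+2\operatorname{tr}(C)/K.
$$

Apply Taylor's formula in the direction $u/\|u\|_2$. The linear term has mean zero, so (10) gives $|2\Delta-\bar H|\le3a\bar H+aV$.

Both $\bar H$ and $V$ are linear in $C$. The corresponding gain $\Delta'$ for $\mathcal E'$ therefore satisfies $|2\Delta'-(1-\gamma)\bar H|\le3a\bar H+aV$. Since $6a=\gamma$, we obtain

$$
\Delta'-\Delta\le aV\le\gamma\sum_\theta w_\theta\bigl(C_{\theta\theta}+\operatorname{tr}(C)/K\bigr).
$$

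The left side is the difference of the two Bayes risks. The randomization criterion gives (5). ∎

### A.4 Proof of the near-linear upper bound

We use the reduction in A.2, with $\pi$ truncated and deterministic and with $\delta$ small. Set $\lambda=\log(2K/\delta)$ and $\gamma=\delta^2/\lambda$. Take $\eta$ from Lemma 4.1.

#### A.4.1 Splitting a source

Consider a transcript of positive probability after which $\pi$ requests source $l$. Let $w$ be the posterior of $\Theta$, let $p_\theta$ be the law of $Z_l$ given $\theta$, and put $q=\sum_\theta w_\theta p_\theta$. Let $J=\{\theta:w_\theta\ge\delta/K\}$.

On the support of $q$, define $r_\theta=p_\theta/q-1$ for $\theta\in J$, and $r_\theta=0$ otherwise. Call an outcome **mild** if $\|r(z)\|_2\le\eta/3$. If mild outcomes exist, let $\bar q$ be $q$ conditioned on them, and set

$$
\bar r=\mathbb E_{\bar q}r,\qquad
u=\frac{r-\bar r}{1+\bar r},\qquad
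C=\mathbb E_{\bar q}[uu^\top].
$$

Then $\|u\|_2\le\eta$. For $\theta\in J$, the law of $Z_l$ given that it is mild is $\bar q(1+u_\theta)$. Call the experiment with reference $\bar q$ and vectors $u$ the *mild experiment*. We define two more $\eta$-weak experiments.

- The *sparse experiment* has outcomes $(z,+)$ and $(z,-)$ for each mild $z$ with $u(z)\ne0$. Each has reference probability $\frac{1-\gamma}{2}\bar q(z)\|u(z)\|_2^2/\eta^2$. Their vectors are $\pm\eta u(z)/\|u(z)\|_2$.  A blank outcome $\bot$, with vector zero, takes the remaining probability. The information matrix is $(1-\gamma)C$. Under every $\theta$, a nonblank outcome has probability $(1-\gamma)\operatorname{tr}(C)/\eta^2$.
- The *damped experiment* has laws $\bar q(1+(1-\gamma)u_\theta)$ and information matrix $(1-\gamma)^2C$.

Lemma 4.1 provides a kernel $\mathsf K_1$ from the mild experiment to the sparse one, and a kernel $\mathsf K_2$ from the sparse experiment to the damped one. All these objects are functions of the transcript.

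#### A.4.2 Counting changes of the posterior

Along a run of $\pi$, let $N_1$ count the outcomes that are not mild. Let $N_2$ and $N_3$ be the sums of $\operatorname{tr}(C)$ and of $C_{\Theta\Theta}$ over the steps with mild outcomes. Write $m_\theta=\mathbb E_q\min(r_\theta^2,1)$. Given the transcript, the expected increments of these three counters are at most

$$
\frac9{\eta^2}\sum_\theta m_\theta,\qquad
2\sum_\theta m_\theta,\qquad
4\sum_\theta w_\theta m_\theta. \tag{11}
$$

Each $w_\theta$ is a martingale, so $\log(w_\theta+\delta/K)$ is a supermartingale. Its range has length at most $\lambda$. The inequality $x-\log(1+x)\ge\min(x^2,1)/4$ shows that its expected decrease in a step is at least $m_\theta/16$.

Similarly, $(1+x)\log(1+x)-x\ge\min(x^2,1)/3$ shows that the expected decrease in posterior entropy is at least $\sum_\theta w_\theta m_\theta/3$. Summing (11) gives

$$
\mathbb EN_1\le144K\lambda/\eta^2,\qquad
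\mathbb EN_2\le32K\lambda,\qquad
\mathbb EN_3\le12\lambda.
$$

The probability that $\Theta$ ever lies outside $J$ is at most $\delta$. Indeed, stopping when a given $w_\theta$ first falls below $\delta/K$ shows that each state contributes at most $\delta/K$.

Call a run **regular** while $\Theta\in J$ and

$$
N_1\le\frac{K\lambda}{\delta\eta^2},\qquad
N_2\le\frac{K\lambda}{\delta},\qquad
N_3\le\frac\lambda\delta. \tag{12}
$$

By Markov's inequality, the run of $\pi$ stays regular with probability $1-O(\delta)$.

#### A.4.3 The simulation

The procedure keeps a simulated transcript and two buffers $G_1,G_2$, initialized with standard Gaussian noise. At each step, it reads the source $Z_l$ that $\pi$ requests on the simulated transcript.

If the outcome is not mild, the procedure appends it to the transcript. It aborts if that outcome has zero probability under $q$. If the outcome is mild, it draws

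$$
(\chi,G_1)\leftarrow\mathsf K_1(Z_l,G_1),\qquad
(z,G_2)\leftarrow\mathsf K_2(\chi,G_2), \tag{13}
$$

and appends $z$.

A **surprise** is a step at which the outcome is not mild or $\chi\ne\bot$. Draw the random seeds for the kernels in advance. Until the next surprise, the transcript evolves as a function of its current value, $G_2$ and these seeds. Thus the procedure can predict its requests, as Lemma A.2 requires.

We compare it with $\pi$ through four changes. For this comparison only, stop every process when it ceases to be regular. Each counter then exceeds its bound in (12) by at most $1$.

1. **Draw mild outcomes from the damped experiment.** At a mild step, the Kullback–Leibler divergence is at most the chi-squared divergence, which is at most $2\gamma^2C_{\Theta\Theta}$. The chain rule and Pinsker's inequality bound the total change by $O(\gamma\sqrt{\lambda/\delta})=O(\delta)$.

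2. **Draw $\chi$ from the sparse experiment and apply $\mathsf K_2$.** Initialize $G_2$ from $\mathcal B$. Equip the preceding process with a buffer that is redrawn at every step. In that process, the buffer is independent of the transcript given $\Theta$. Applying the new transition to its state for one step therefore incurs the error (5). Later transitions cannot increase total variation. Replacing the transitions one at a time changes the law by at most $\gamma\,\mathbb E[N_3+N_2/K]=O(\delta)$.

3. **Produce $\chi$ using $\mathsf K_1$.** Initialize $G_1$ from $\mathcal B$. The same argument applies, with $G_2$ and all past values of $\chi$ included in the transcript. The change is $O(\delta)$.

4. **Initialize both buffers with standard Gaussian noise.** This changes the initial law by $O(\gamma)$ and gives the actual procedure.

Consequently, the simulation stays regular with probability $1-O(\delta)$. The joint law of $\Theta$ and its final transcript is correct to within $O(\delta)$.

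After change 2, the expected number of nonblank values of $\chi$ is at most $(K\lambda/\delta+1)/\eta^2$. Changes 3 and 4 alter the law of this count by $O(\delta)$. With probability $1-O(\delta)$, the actual procedure therefore has fewer than

$$
D=\left\lceil\frac{3K\lambda}{\delta^2\eta^2}\right\rceil
=O\Bigl(\frac{K\lambda^6}{\delta^{10}}\Bigr)
$$

surprises. Stop it at the $D$-th surprise. The reduction in A.2 proves Theorem 3.2 with $O(K\lambda^6/\delta^{11})$ stages, where $\delta=\Theta(\epsilon^2)$. ∎

### A.5 Proof of the lower bound under logarithmic overspending

We prove Theorem 5.1 with $6\epsilon$ in place of $\epsilon$. Let $m=\lceil18\kappa/\epsilon^2\rceil$, and let $j$ be the least positive integer with $(2\kappa/\epsilon)j^2(3/4)^{j-1}\le\epsilon$. Put

$$
n=\lfloor2^{-C'\kappa}\sqrt K\rfloor,\qquad
W=2\kappa n/\epsilon,\qquad N=\lceil Wj^2\rceil.
$$

Choosing $C'$ and then $C_\epsilon$ large enough, in terms of $\epsilon$, ensures

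$$
K\ge4^mN(jn+1)/\epsilon^2,\qquad n\ge40T\log K. \tag{14}
$$

**A large model.** The sources are the nodes of a complete binary tree with $jn$ levels. Divide the levels into $j$ consecutive blocks of $n$. A node in block $i$ costs $1/i^2$. A bit at a node *points toward* one of its two branches.

A random state marks one uniform level in each block and assigns a uniform bit $f(\nu)$ to each node, all independently. A node is *active* if its level is marked and $f$ points toward it at every proper ancestor on a marked level.

Active nodes in block $j$ reveal the class. Other active nodes return $f(\nu)$. Inactive nodes return independent uniform bits. In every state, following the observed bits from the root reveals the class at cost at most $2n$. This is the policy $\pi^*$.

Consider any deterministic $T$-stage policy that spends at most $W$, and hence reads at most $N$ nodes. Call a run *good* if it reads at most $m$ active nodes, none of them in block $j$. We claim that

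$$
P(\text{the run is good})\ge1-3\epsilon. \tag{15}
$$

Replace each revealing outcome by $f(\nu)$. This does not change whether the run is good. Exposing the tree level by level shows that all outcomes are now independent uniform bits, independent of the marks. A node on a marked level is active exactly when the outcomes at its marked proper ancestors point toward it.

Fix a path, a block and a stage. Among the nodes of that path and block read in that stage, count $+1$ for each outcome pointing along the path and $-1$ for each other outcome. If there are $k$ such nodes, a Chernoff bound shows that the sum exceeds $k/4+10\log K$ with conditional probability at most $K^{-5}$.

A sum is determined by its deepest node and the direction taken there. Each stage therefore gives at most $2N$ distinct nonempty sums. By (14), all of them obey the bound except with probability $2NTK^{-5}\le\epsilon$. On this event, the sum over all stages is at most $n/2$ for every path and block.

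Condition on such a transcript. Unread outcomes remain uniform. In each earlier block, the marked ancestor of a given node points toward that node with probability at most $3/4$, independently across blocks. A read node in block $i$ is therefore active with probability at most $(3/4)^{i-1}/n$.

The expected number of active nodes read is at most

$$
\frac Wn\max_i i^2(3/4)^{i-1}\le\frac{9W}{n}\le\epsilon m.
$$

The expected number in block $j$ is at most $(W/n)j^2(3/4)^{j-1}\le\epsilon$. Markov's inequality proves (15).

**Reducing to $K$ classes.** Let $\tau$ be an assignment of bits to at most $N$ nodes. Suppose that it contains $k\le m$ nodes active in state $\theta$, none in block $j$, and that their bits agree with $f$. In that case put $g_\tau(\theta)=2^k$, and otherwise put $g_\tau(\theta)=0$. For a complete transcript $\tau$ of the policy, the probability under $\theta$ of a good run with transcript $\tau$ is $2^{-|\tau|}g_\tau(\theta)$.

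There are at most $2^{N(jn+1)}$ assignments, and $0\le g_\tau\le2^m$. Sample $K$ independent states. By Hoeffding's inequality and (14), we can fix them so that

$$
\frac1K\sum_{y=1}^Kg_\tau(\theta_y)\ge\mathbb E_\theta g_\tau(\theta)-\epsilon\qquad\text{for every }\tau.
$$

Use these states as equally likely classes, with revealing nodes returning the index $y$. The choice does not depend on the policy.

The weights $2^{-|\tau|}$ of the policy's complete bit transcripts sum to $1$. Its answer on each transcript is correct for only one class. Hence (15) gives error at least $1-4\epsilon-2^m/K\ge1-5\epsilon$. Finally, truncating a policy of expected cost at most $2\kappa n$ at $W$ affects probability at most $\epsilon$. ∎

### A.6 Proof that logarithmic overspending suffices

We may fix the seed of $\pi$. In each stage, sample all unread outcomes jointly from their conditional law given the history. Run $\pi$ on the completed outcome vector, and buy the set $A$ of unread sources that it requests. After $T$ stages, output a most probable label.

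Each completed vector has the same unconditional law as the true one. Each stage therefore has expected cost at most $\operatorname{cost}(\pi)$.

Condition on the history before a stage, with posterior $w$. Let $\mathcal I=\mathbb E_A I(\Theta;Z_A)$ be the expected decrease in posterior entropy during the stage. Let $P_\theta$ be the law of the transcript of $\pi$ given $\theta$ and this history, and put $\bar P=\sum_\theta w_\theta P_\theta$. Write $d(P,Q)=1-\sum\sqrt{PQ}$. We show that

$$
\bar d:=\mathbb E_{\theta,\theta'\sim w}\,d(P_\theta,P_{\theta'})\le8(2\mathcal I)^{1/3}. \tag{16}
$$

Draw $\theta,\theta'\sim w$ and a transcript from $\bar P$, independently. Let $d_t$ be the distance $d$ between the two laws of the $t$-th unread source in the transcript. Put

$$
M_t=\prod_{i\le t}(1-d_i),\qquad\beta=1-M_{\rm end}.
$$

Thus $\beta$ is the distance between the two laws of $Z_A$, with $A$ held fixed. The triangle inequality for $\sqrt d$ and the bound $2d\le\mathrm{KL}$ give $\mathbb E\beta\le2\mathcal I$.

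Let $\Lambda_t,\Lambda'_t$ be the running likelihood ratios of $P_\theta,P_{\theta'}$ with respect to $\bar P$, and set $s_t=\sqrt{\Lambda_t\Lambda'_t}$. Given the two states and the past, $s_{t+1}$ has mean $s_t(1-d_{t+1})$. Also, $\bar d=1-\mathbb Es_{\rm end}$.

For $x\ge1$, let $\nu$ be the first time that $s_t>x$, $M_t<1/2$, or the transcript ends. Before $\nu$, we have $s_t\le2xM_t$. If $M_\nu<1/2$, then $\beta>1/2$. Therefore

$$
\bar d\le\mathbb E\sum_{t<\nu}s_td_{t+1}+\mathbb E[s_\nu;\ s_\nu>x\text{ or }M_\nu<1/2]
\le4x\,\mathbb E\beta+\mathbb E[s_\nu;\ s_\nu>x].
$$

When $s_\nu>x$,

$$
s_\nu\le\frac{\Lambda_\nu+\Lambda'_\nu}{\sqrt x}
+\Lambda_\nu\mathbf1[\Lambda'_\nu>\sqrt x]
+\Lambda'_\nu\mathbf1[\Lambda_\nu>\sqrt x].
$$

The first term has mean $2/\sqrt x$. Optional stopping bounds the mean of the second by $\mathbb E[\Lambda_{\rm end};\max_t\Lambda'_t>\sqrt x]$. Averaging $\Lambda_{\rm end}$ over $\theta$ gives $1$ for every transcript, so the maximal inequality bounds this by $1/\sqrt x$. The third term is symmetric. Hence $\bar d\le4x\,\mathbb E\beta+4/\sqrt x$, and optimizing over $x$ proves (16).

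Now guess the label by running $\pi$ on a transcript sampled independently from $\bar P$. Since $\operatorname{TV}\le\sqrt{2d}$, this guess exceeds the conditional error of $\pi$ by at most $\sqrt{2\bar d}\le5\mathcal I^{1/6}$. A most probable label does at least as well.

The expected values of $\mathcal I$ over the $T$ stages sum to at most $\log K$, so one of them is at most $(\log K)/T$. Further observations cannot increase the expected Bayes error. Jensen's inequality gives (6). ∎
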